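# Counting the Background Twice: A Simpler Proof of the Log-N Budget for a Shared Softmax Null

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head with a null option should attend to a matching key when one is present and to the null when none is. Bruce (2026) determined exactly when it can meet a weight target on both sides, assuming that the two queries share their null and their $N$ background keys. With content scores in a fixed interval, this is possible only up to a sharp maximum length. This note proves that theorem in full from one identity in which the null cancels. The identity gives the existence condition, the length bound and its sharpness, without solving for the admissible nulls. The original proof is already short, so the gain is in the steps needed rather than in length. A second argument simplifies the accompanying converse, in which every score is multiplied by $\log N/\log N_0$, the unscaled null and match scores are fixed, and the background is i.i.d. or stationary ergodic. There, one monotone limit replaces three threshold arguments.

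## 1 Introduction

Attention that goes neither to a match nor to a null goes to the other keys. If the scores are bounded, each of those keys takes at least a fixed fraction of what the match takes. Only so many of them can fit in the remainder.

This observation proves the main theorem of Bruce (2026, Theorem 4). The setting is a pair of queries with the same $N$ background keys and the same *null*, an extra term in the softmax denominator that delivers no value. The *absent* query sees nothing else and gives the null weight $a$. The *present* query also sees a match and gives it weight $w$.

Count the background's share of the present row in two ways. The match leaves $1-w$, and the null takes the fraction $a$ of that, so the background holds $(1-w)(1-a)$. If the scores of all keys lie in $[-\tau,\tau]$, each background key holds at least $e^{-2\tau}w$. Therefore

$$N e^{-2\tau}\,w\;\le\;(1-w)(1-a).$$

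This is the log-$N$ law: to keep $a$ and $w$ above fixed positive targets, the score range $2\tau$ must be at least $\log N$ plus a constant. The exact form of the count gives the existence condition and sharpness as well.

**Contributions.**

- **The budget** (Section 3). *Proved; exact for a shared null and background, with bounded scores needed only for the length limit.* Every clause of Bruce's Theorem 4, with the existence condition, the limit and its sharpness read from one identity.
- **The converse for tempering** (Section 4). *Proved; for fixed unscaled null and match scores, one multiplier on every score, and an i.i.d. or stationary ergodic background.* Every case of Bruce's Theorem 10 from one lemma on averages of growing powers.

**What is not new.** The theorems and the model of two matched queries are Bruce's. The fact behind the count, that adding an option leaves the ratios among the others unchanged, is the choice axiom of Luce (1959). The lemma uses a standard device from ergodic theory. What this note adds is the shorter route from these facts to the theorems.

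## 2 Related work

**Nulls and dilution.** A constant in the softmax denominator was proposed by Miller (2023), and gpt-oss learns one for each head (OpenAI, 2025). Without a null, bounded scores force the largest weight to vanish as keys are added (Nakanishi, 2025, eq. 6; Veličković et al., 2025). That bound is the case $a=0$ of the inequality above. The closest work is Bruce (2026), who obtains the joint bound by solving each target for the null weight and intersecting the solutions. I know of no other proof of the joint theorem.

**Splitting a row.** Papamichalis & Ruane (2026, Section 3) factor an attention row into its sink mass and a distribution over the other keys, following the compositional analysis of Aitchison (1982). Gollapudi et al. (2026, Appendix I) and Bruce (2026, Proposition 2) write a head with a sink logit as a gate times a softmax. These factorizations split off the null. The count used here splits off the match first, which turns the present row into the absent one.

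**Growing exponents.** Scaling scores by the logarithm of the length appears in Chiang & Cholak (2022) and Nakanishi (2025). Akbar (2026) scales a null along with the keys. Finer limit laws for sums of growing powers and for attention over random keys are given by Janßen (2010) and Bruno et al. (2026). Lemma 4 below freezes the exponent, applies the strong law, and then lets the exponent grow. This is the usual argument for ergodic averages with a varying integrand (Maker, 1940; Breiman, 1957).

## 3 The count: one identity gives the budget

### 3.1 The two rows

Take $N\ge1$ real background scores $s_1,\dots,s_N$, a real match score $s_*$ and a null weight $z>0$. The scores $s_j$ and $s_*$ are the *content scores*. Put

$$B=\sum_{j=1}^N e^{s_j},\qquad M=e^{s_*},\qquad a=\frac{z}{z+B},\qquad w=\frac{M}{M+z+B}.$$

The null may depend on $N$ and on the scores in any way, provided both queries use the same $z$. Fix targets $a_*,w_*\in(0,1)$, with odds $A_*=a_*/(1-a_*)$ and $W_*=w_*/(1-w_*)$. A null *meets both targets* if $a\ge a_*$ and $w\ge w_*$.

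### 3.2 The theorem and its proof

**Theorem 1 (Simultaneous budget; Bruce, 2026, Theorem 4).** *For two queries that share their null and background:*

*(i) The null $z$ meets both targets exactly when $A_*B\le z\le M/W_*-B$.*

*(ii) Some null meets both targets exactly when*

$$M\ge\frac{w_*B}{(1-w_*)(1-a_*)}.$$

*(iii) If all content scores lie in $[-\tau,\tau]$, no null meets both targets when $N$ exceeds*

$$N_*=e^{2\tau}(1-a_*)\frac{1-w_*}{w_*}.$$

*For every $N\le N_*$, both are met by $s_j=-\tau$, $s_*=\tau$ and $z=A_*Ne^{-\tau}$.*

*Proof.* For every null,

$$\frac BM=\frac{B}{z+B}\cdot\frac{z+B}{M}=(1-a)\,\frac{1-w}{w}.\tag{1}$$

The right side is strictly decreasing in $a$ and in $w$. So the targets force

$$\frac BM\le(1-a_*)\,\frac{1-w_*}{w_*},\tag{2}$$

and for the null $z=A_*B$, which has $a=a_*$, inequality (2) is equivalent to $w\ge w_*$. This is (ii). Bounded scores give $B/M\ge Ne^{-2\tau}$, with equality for the stated scores, and inserting this in (2) gives both halves of (iii). Part (i) is the pair of targets written as odds: $z/B\ge A_*$ and $M/(z+B)\ge W_*$. □

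Multiplied by $w$, identity (1) is the double count of Section 1. The background's share of the present row equals both $wB/M$ and $(1-w)(1-a)$.

**Reading the identity.** The left side of (1) does not contain the null. Changing the null therefore moves $(a,w)$ along one curve, fixed by the content scores:

$$w=\frac{M}{M+B/(1-a)}.$$

Abstaining with weight $a$ costs the match exactly as much as multiplying the background by $1/(1-a)$. This explains why $N_*$ is the limit for retrieval alone times $1-a_*$.

## 4 Tempering: both weights from averages of powers

### 4.1 At finite length

Theorem 1 says that the score range must grow. Bruce pairs it with a schedule that supplies the growth. Fix a training length $N_0>1$, a real null score $b$ and a real match score $s_*$. *Tempering* multiplies all scores, including $b$, by $\lambda=\log N/\log N_0$. Write $a_N$ and $w_N$ for the resulting weights, and put

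$$x_j=N_0e^{s_j-b},\qquad y_j=N_0e^{s_j-s_*},\qquad u=e^{b-s_*}.$$

Since $N_0^\lambda=N$, the definitions of the weights become

$$\frac1{a_N}=1+\frac1N\sum_{j=1}^N x_j^\lambda,\qquad \frac1{w_N}=1+u^\lambda+\frac1N\sum_{j=1}^N y_j^\lambda.\tag{3}$$

The next bounds are included to complete the law. Their proof is essentially Bruce's.

**Proposition 2 (Power means and margins; Bruce, 2026, Theorems 8 and 9).** *Let $N\ge N_0$, $m_q=(N^{-1}\sum_j e^{qs_j})^{1/q}$ and $s_{\max}=\max_j s_j$. Under tempering,*

$$\frac1{1+(N_0e^{s_{\max}-b})^\lambda}\;\le\;a_N=\frac1{1+(N_0e^{-b}m_\lambda)^\lambda}\;\le\;\frac1{1+(N_0e^{-b}m_1)^\lambda}.$$

*Suppose also that $s_j\le c$ at every length, and set $v_a=N_0e^{c-b}$ and $v_r=N_0e^{c-s_*}$. Then*

$$a_N\ge(1+v_a^\lambda)^{-1},\qquad w_N\ge(1+u^\lambda+v_r^\lambda)^{-1}.$$

*These two bounds do not decrease with $N$ if $u,v_a,v_r\le1$. They tend to one if $u,v_a,v_r<1$.*

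### 4.2 In the limit

For a random background, the margins are also necessary, apart from the boundary cases.

**Theorem 3 (Limits under tempering; Bruce, 2026, Theorem 10).** *Let the background scores $S_1,S_2,\dots$ be real-valued and i.i.d., or stationary and ergodic. Let $s_0\in(-\infty,\infty]$ be their essential supremum, $p_0=\mathbb P(S_1=s_0)$ and $h=s_0+\log N_0$. Under tempering with $b$ and $s_*$ fixed, almost surely*

$$a_N\to\begin{cases}0,&b<h,\\ (1+p_0)^{-1},&b=h,\\ 1,&b>h,\end{cases}$$

*and*

$$w_N\to\begin{cases}0,&s_*<\max(b,h),\\ \big(1+\mathbf 1_{\{s_*=b\}}+p_0\mathbf 1_{\{s_*=h\}}\big)^{-1},&s_*\ge\max(b,h).\end{cases}$$

*In particular, both weights tend to zero if $s_0=\infty$.*

All these cases come from letting $\lambda\to\infty$ inside the averages in (3). Write $x^\infty$ for $0$, $1$ or $\infty$ according as $0\le x<1$, $x=1$ or $x>1$.

**Lemma 4 (Growing powers).** *Let $X_1,X_2,\dots$ take values in $[0,\infty)$ and be i.i.d., or stationary and ergodic. For positive numbers $\lambda_N\to\infty$, almost surely*

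$$\frac1N\sum_{j=1}^N X_j^{\lambda_N}\;\longrightarrow\;\mathbb E X_1^\infty=\begin{cases}\infty,&\mathbb P(X_1>1)>0,\\ \mathbb P(X_1=1),&\text{otherwise.}\end{cases}$$

The proof compares the growing power with a fixed one. Appendix A proves the three statements of this section.

## 5 Comparison and limits

**The budget.** Bruce's proof takes three sentences. It solves two inequalities for $z$, compares the endpoints, converts the comparison from odds back to weights, and then treats bounded scores and the extremal example. The proof here replaces the solving, comparing and converting by the cancellation in (1), and sharpness is the equality case of its one estimate. It is no shorter on the page, and the two arguments are algebraically equivalent. It is simpler in that the null never has to be solved for in (ii) and (iii), and the impossibility bound becomes a count that can be checked mentally. Part (i) only restates the targets, and I have not improved on its proof.

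**The converse.** The saving here is larger. The original proof finds the logarithmic growth rate of the background sum by a tail count when $b\ne h$. It uses a second threshold argument when $b=h$, and a third when the scores are unbounded above. Lemma 4 covers all three, for both weights, with no growth rate and no auxiliary score threshold.

**Limits.** The results concern attention weights, not task accuracy. They assume that both queries share the null. This note does not treat Bruce's results on presence-sensitive nulls, sigmoid weights, concentration or boundary rates, nor the experiments. The comparison is with the proofs in that paper; I have not seen the companion manuscripts it cites.

## Use of AI tools

This note was written by an AI system. Its proofs have not been machine-checked or refereed.

## A Proofs

### A.1 At finite length (Section 4.1)

*Proof of Proposition 2.* The average of $x_j^\lambda$ in (3) equals $(N_0e^{-b}m_\lambda)^\lambda$. It is at most $(\max_jx_j)^\lambda$. Since $\lambda\ge1$, Jensen's inequality makes it at least $(N^{-1}\sum_jx_j)^\lambda$. This proves the first display. For the second, insert $x_j\le v_a$ and $y_j\le v_r$ in (3). The last claims hold because $r^\lambda$ does not increase with $\lambda$ when $0<r\le1$, and tends to zero when $0<r<1$. □

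### A.2 In the limit (Section 4.2)

Besides monotone and bounded convergence, we need only the strong law in its ergodic form (Birkhoff, 1931). If $(X_j)$ is stationary and ergodic, in particular if it is i.i.d., and $f\ge0$ is measurable, then almost surely

$$\frac1N\sum_{j=1}^Nf(X_j)\to\mathbb Ef(X_1)\in[0,\infty].$$

The case of infinite mean follows from the integrable case applied to $\min(f,K)$ for $K=1,2,\dots$.

*Proof of Lemma 4.* Let $T_N$ be the average, and fix an integer $k\ge1$. Once $\lambda_N\ge k$, we have $X_j^{\lambda_N}\ge X_j^k\mathbf 1_{\{X_j\ge1\}}$ for every $j$. So almost surely, for all $k$ at once,

$$\liminf_N T_N\ge\mathbb E\big[X_1^k\mathbf 1_{\{X_1\ge1\}}\big].$$

The right side increases to $\mathbb EX_1^\infty$ as $k\to\infty$, which finishes the proof if that limit is infinite. Otherwise $X_j\le1$ almost surely. Then $X_j^{\lambda_N}\le X_j^k$ once $\lambda_N\ge k$, so almost surely $\limsup_NT_N\le\mathbb EX_1^k$ for all $k$. This bound decreases to $\mathbb EX_1^\infty$. □

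*Proof of Theorem 3.* For real $t$, the variable $X_j=N_0e^{S_j-t}$ has essential supremum $e^{h-t}$. By Lemma 4, the average of $X_j^\lambda$ therefore tends almost surely to $\infty$, $p_0$ or $0$ according as $t<h$, $t=h$ or $t>h$. Apply this with $t=b$ and $t=s_*$ to the two averages in (3). The remaining term $u^\lambda$ tends to $\infty$, $1$ or $0$ according as $s_*<b$, $s_*=b$ or $s_*>b$. Taking reciprocals gives the stated limits. □
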